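# Sparse polynomial interpolation from $M+1$ samples on almost every Chebyshev grid

Claude

*Autonomous unpublished manuscript*

Potts and Tasche showed that a real polynomial with $M$ terms in the Chebyshev basis and of degree at most $D$ can be reconstructed from its first $2M$ samples on the grid $\cos(k\pi/q)$, where $q\ge D$. We show that, for each such polynomial, the first $M+1$ samples suffice for all but finitely many grid orders $q$, and that the reconstruction takes polynomial time. The number $M+1$ cannot be lowered. Among the primes $q>2MD+1$, at most $M-1$ are exceptional, and the cost is polynomial in $q$. For a random large $q$ with polynomially many digits, the failure probability is at most $\delta$ and the cost is polynomial in $M$, $\log D$ and $\log(1/\delta)$. On any fixed grid, $2M+1-r$ samples suffice at a cost polynomial in $q$, where $r$ is the dimension of the span of the coefficients over $\mathbb Q(\cos\frac{\pi}{q})$. This number equals $M+1$ for almost all coefficients. The samples are assumed to be exact, and the cost is the number of arithmetic operations on real numbers.

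*Key words and phrases:* Sparse interpolation, Chebyshev basis, Chebyshev grid, Prony polynomial, lattice basis reduction, cyclotomic field.

AMS *Subject Classifications*: 65D05, 41A05, 11Y16, 68W30.

## 1 Introduction

Let $T_n$ be the $n$th Chebyshev polynomial of first kind. A polynomial of degree at most $D$ is *$M$-sparse* if

$$h=\sum_{n\in S}c_n\,T_n,\qquad S\subseteq\{0,\dots,D\},\quad |S|=M,\quad c_n\in\mathbb R\setminus\{0\}. \tag{1.1}$$

Its samples on the *Chebyshev grid of order* $q\ge\max\{D,2\}$ are

$$h_k:=h\Big(\cos\frac{k\pi}{q}\Big)=\sum_{n\in S}c_n\,T_k(x_n),\qquad x_n:=\cos\frac{n\pi}{q}. \tag{1.2}$$

Potts and Tasche [14, Theorem 2.6] proved, with $q=D=2N-1$, that Prony's method recovers $h$ from $h_0,\dots,h_{2M-1}$. The same number of samples occurs in the earlier algorithm of Lakshman and Saunders [11]. Further work treats unknown sparsity [9], other orthogonal bases [8] and erroneous values [1, 10], always with at least $2M$ samples. Recovery by $\ell_1$-minimization needs additional logarithmic factors [15].

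No set of fewer than $2M$ samples determines all $M$-sparse polynomials simultaneously if $D\ge 2M-1$. On the other hand, a fixed sparse vector is determined by $M+1$ generic linear measurements, and it can be found by searching through all supports [4, Section 2.2]. The difficulty is to get below $2M$ efficiently. In the language of codes, this means decoding beyond half the minimum distance, where the Guruswami–Sudan bound [7] gains only about $M^2/D$ samples. Message passing attains the optimal rate for random signals of linear sparsity and specially designed matrices [3]. Lattice methods need very few measurements if the coefficients are integers or come from a known discrete set [6, 13]. We know of no earlier polynomial-time method that recovers unrestricted real coefficients from $M+1$ samples chosen in advance.

The aim of this paper is to give such methods, using the samples (1.2) of [14]. We prove three results.

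1. **Every grid (Theorem 2.4).** The first $2M+1-r$ samples suffice, where $r$ is the dimension of the span of the $c_n$ over $\mathbb Q(\cos\frac\pi q)$. The cost is polynomial in $q$. Since $r\ge1$, this contains the theorem of [14]. For almost all coefficients we have $r=M$, so that $M+1$ samples suffice.
2. **Every polynomial (Theorem 3.4).** For each $h$, the first $M+1$ samples suffice for all primes $q>2MD+1$ with at most $M-1$ exceptions. The cost is polynomial in $q$.
3. **Every polynomial, fast (Theorem 4.5).** For each $h$, the first $M+1$ samples suffice for all but finitely many integers $q$. For a random large $q$ with $\mathcal O(M^5\log 2D+M\log\frac1\delta)$ digits, recovery succeeds with probability at least $1-\delta$ at a cost polynomial in $M$, $\log D$ and $\log\frac1\delta$.

The numbers $2M+1-r$, $M+1$ and $M-1$ are sharp (Remarks 2.7 and 3.6). The exceptional orders depend on $h$. Our results concern exact data, apart from Corollary 4.7, which allows very small perturbations. We claim no stability in fixed-precision arithmetic.

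The starting point is that the Prony polynomial has algebraic coefficients of bounded height, whatever the $c_n$ are. Hence a single Prony equation is an integer relation, which lattice reduction [12] can detect. We use the rounding method of Frank and Tardos [5] and the rank argument of Roth and Vontobel [16, Lemma 3] for interleaved Reed–Solomon codes; see also [2]. Theorem 2.4 has a finite field analogue in [17], where a word is split into its coordinates over a subfield. No such coordinates are available for real data, and Lemma 2.3 takes their place. When the coefficients satisfy rational relations, the Prony equation is only one relation among many. Sections 3 and 4 overcome this obstacle.

The paper is organized as follows. Section 2 treats a fixed grid, Section 3 grids of prime order, and Section 4 the fast algorithm. In Section 5 we extend the second result to other bases.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. The input consists of the samples, the integer parameters and $\cos\frac\pi q$. Rounding is done by bisection, and all integers that occur have polynomial length. We write $\boldsymbol a\cdot\boldsymbol b$ for the standard bilinear product and $U^\perp$ for the corresponding orthogonal space. If $U$ is a space of vectors over a subfield of $\mathbb R$, then $U_{\mathbb R}$ is its real span.

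## 2 Interpolation on a fixed Chebyshev grid

We use the following result of [12, Section 1]. From a rational lattice basis, one can compute in polynomial time a basis $\boldsymbol b_1,\dots,\boldsymbol b_n$ whose Gram–Schmidt vectors satisfy $\|\boldsymbol b_i\|_2^2\le2^{j-1}\|\boldsymbol b_j^*\|_2^2$ for $i\le j$.

**Lemma 2.1** *Let $\boldsymbol F\in\mathbb R^{l\times n}$ with $l\le n$ have entries of modulus at most $2^b$. Assume that some $\boldsymbol w\in\mathbb Z^n$ satisfies*

$$w_1\ne0,\qquad\|\boldsymbol w\|_\infty\le H,\qquad\|\boldsymbol F\boldsymbol w\|_\infty\le H.$$

*Then a vector with the same properties, with $2^{n+2}H$ in place of $H$, can be computed in a number of operations polynomial in $n$ and $b$.*

*Proof.* Round the entries of $\boldsymbol F$ to multiples of $1/n$. The resulting matrix $\tilde{\boldsymbol F}$ satisfies $\|(\boldsymbol F-\tilde{\boldsymbol F})\boldsymbol y\|_\infty\le\|\boldsymbol y\|_\infty$ for all $\boldsymbol y$. Compute a reduced basis of the lattice $\{(\boldsymbol y,\tilde{\boldsymbol F}\boldsymbol y):\boldsymbol y\in\mathbb Z^n\}$.

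The lattice vector belonging to $\boldsymbol w$ has length at most $2H\sqrt{2n}$. If $\boldsymbol b_j$ is the last basis vector occurring in it, then $\|\boldsymbol b_j^*\|_2\le2H\sqrt{2n}$. Thus $\boldsymbol b_1,\dots,\boldsymbol b_j$ have length at most $2^{n/2+1}\sqrt n\,H\le2^{n+1}H$, and one of them has nonzero first entry. The shortest basis vector with nonzero first entry therefore gives the assertion. ∎

The next lemma is due to Frank and Tardos [5]. We include the proof for real input.

**Lemma 2.2** *Let $\boldsymbol Y\in\mathbb R^n$ and $H\in\mathbb N$. In a number of operations polynomial in $n$ and $\log H$, one can compute at most $n$ integer vectors $\boldsymbol e_i$ with the following properties. Their real span contains $\boldsymbol Y$, and every $\boldsymbol w\in\mathbb Z^n$ with $\|\boldsymbol w\|_1\le H$ and $\boldsymbol w\cdot\boldsymbol Y=0$ is orthogonal to all of them.*

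*Proof.* Let $\boldsymbol Y\neq\boldsymbol 0$. After scaling and reordering, $Y_1=\|\boldsymbol Y\|_\infty=1$. Put $E:=2^{n+3}H$. By Dirichlet's approximation theorem, there is $\boldsymbol e\in\mathbb Z^n$ with $e_1\ne0$, $\|\boldsymbol e\|_\infty\le E^n$ and $\|\boldsymbol e-e_1\boldsymbol Y\|_\infty\le1/E$. Lemma 2.1, applied to the forms $E^{n+1}(e_i-e_1Y_i)$, computes an integer vector $\boldsymbol e$ with

$$e_1\ne0,\qquad\|\boldsymbol e\|_\infty\le2^{n+2}E^n,\qquad\|\boldsymbol e-e_1\boldsymbol Y\|_\infty\le\frac1{2H}.$$

For every $\boldsymbol w$ as in the statement, the integer $\boldsymbol w\cdot\boldsymbol e$ has modulus at most $\frac12$, so it vanishes. Moreover, $Y_i=0$ implies $e_i=0$. Thus $\boldsymbol Y-\boldsymbol e/e_1$ has smaller support than $\boldsymbol Y$ and is orthogonal to all these $\boldsymbol w$. We repeat the construction with this vector until zero is reached. ∎

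Put $\theta:=2\cos\frac\pi q$, $K=K_q:=\mathbb Q(\theta)$ and $d:=[K:\mathbb Q]\le q$. We represent elements of $K$ in the basis $1,\theta,\dots,\theta^{d-1}$. For $2\le m\le q+1$, let

$$\boldsymbol h:=(h_k)_{k=0}^{m-1},\qquad\boldsymbol a_n:=\big(T_k(x_n)\big)_{k=0}^{m-1}\in K^m\quad(n=0,\dots,q).$$

The $x_n$ are distinct, so any $m$ or fewer of the vectors $\boldsymbol a_n$ are linearly independent. For $S\subseteq\{0,\dots,q\}$, let $V_S$ be the $K$-span of $\{\boldsymbol a_n:n\in S\}$. Let $P_S(x):=\prod_{n\in S}(x-x_n)$ be the *Prony polynomial* of $S$.

**Lemma 2.3** *From $\boldsymbol h$ one can compute, in a number of operations polynomial in $q$, a subspace $U\subseteq K^m$ such that*

(i) $\boldsymbol h\in U_{\mathbb R}$,

(ii) *$U\subseteq V_S$ for every $S$ with $|S|<m$ and $\boldsymbol h\in(V_S)_{\mathbb R}$.*

*Proof.* 1. Identify $\boldsymbol w\in K^m$ with its coordinate vector in $\mathbb Q^{dm}$ and also with the polynomial $\sum_kw_kT_k$. Then $V_S^\perp$ consists of the multiples of $P_S$ of degree less than $m$. It is spanned over $\mathbb Q$ by

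$$\theta^j\,(2x)^l\prod_{n\in S}(2x-2x_n)\qquad(0\le j<d,\ 0\le l<m-|S|). \tag{2.1}$$

We bound the $\ell_1$-norms of their coordinate vectors. The conjugates of the algebraic integer $\theta$ lie in $[-2,2]$, so multiplication by $\theta$ has norm at most $3^d$. By $2x_{n+1}=\theta\cdot2x_n-2x_{n-1}$, multiplication by $2x_n\in\mathbb Z[\theta]$ has norm at most $2\cdot4^{dn}$. By $2xT_k=T_{k+1}+T_{|k-1|}$, multiplication by $2x$ has norm at most $2$. Hence the vectors (2.1) are integral, with norm at most $H:=4^{m(dq+1)}$.

2. Apply Lemma 2.2 to $\boldsymbol Y:=(\theta^jh_k)_{j<d,\,k<m}$ and this $H$. Each $\boldsymbol e_i$ defines a $\mathbb Q$-linear functional $\ell_i$ on $K^m$. By rational linear algebra, compute

$$W:=\{\boldsymbol w\in K^m:\ \ell_i(\theta^j\boldsymbol w)=0\text{ for all }i\text{ and all }j<d\},\qquad U:=W^\perp.$$

Here $W$ is the largest $K$-subspace on which all $\ell_i$ vanish. Since $\boldsymbol Y$ lies in the real span of the $\boldsymbol e_i$, we have $\boldsymbol w\cdot\boldsymbol h=0$ for all $\boldsymbol w\in W$. This proves (i).

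If $\boldsymbol h\in(V_S)_{\mathbb R}$, then the coordinate vectors of (2.1) are orthogonal to $\boldsymbol Y$. By Lemma 2.2, all $\ell_i$ vanish on $V_S^\perp$. Hence $V_S^\perp\subseteq W$, which proves (ii). ∎

For $\boldsymbol y\in K^m$, let $L_{\boldsymbol y}$ be the linear functional on polynomials of degree less than $m$ with $L_{\boldsymbol y}(T_k)=y_k$. If $\boldsymbol y=\sum_nz_n\boldsymbol a_n$, then $L_{\boldsymbol y}(f)=\sum_nz_nf(x_n)$.

**Theorem 2.4** *Let $h$ be an $M$-sparse polynomial of degree at most $q$, where $M\ge1$. Let $r$ be the dimension of the $K$-span of its coefficients, and let*

$$2M+1-r\le m\le q+1.$$

*Then $h$ is the only polynomial of degree at most $q$ with at most $M$ terms that has the samples $h_0,\dots,h_{m-1}$. It can be computed from them in a number of operations polynomial in $q$, without knowledge of $M$ or $r$. In particular, $m=M+1$ suffices for every support of size $M\le q$ and Lebesgue almost all coefficients.*

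*Proof.* Since $r\le M$, we have $M<m$. Let $U$ be as in Lemma 2.3. For $1\le t<m$, consider the following linear system for a polynomial $\Lambda\in K[x]$ of degree at most $t$:

$$L_{\boldsymbol y}(\Lambda T_l)=0\qquad(\boldsymbol y\in U,\ 0\le l<m-t). \tag{2.2}$$

As $U\subseteq V_S$, the polynomial $P_S$ solves (2.2) for $t=M$. We claim that for $t\le M$ every solution vanishes at all $x_n$ with $n\in S$.

Let $Z:=\{\boldsymbol z\in K^S:\sum z_n\boldsymbol a_n\in U\}$. By Lemma 2.3, $(c_n)_{n\in S}\in Z_{\mathbb R}$. Hence $\dim Z\ge r$, and no coordinate vanishes identically on $Z$. Fix $n\in S$, and complete the $n$th coordinate by further coordinates to a basis of the dual space of $Z$. The dual basis contains a vector $\boldsymbol z\in Z$ with $z_n=1$ and at most $M+1-r$ nonzero entries. By (2.2),

$$\sum_{j\in S}z_j\,\Lambda(x_j)\,T_l(x_j)=0\qquad(0\le l<m-t).$$

Since $m-t\ge M+1-r$, this Vandermonde-like system forces $\Lambda(x_n)=0$, as claimed.

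Thus $M$ is the least $t$ for which (2.2) has a nonzero solution, and that solution is a multiple of $P_S$. This gives $S$, and (1.2) then gives the coefficients.

Suppose that a polynomial with support $S'$, $|S'|\le M$, has the same samples. Then $U\subseteq V_{S'}$ by Lemma 2.3, so $P_{S'}$ solves (2.2) for $t=M$. The claim gives $S'=S$, and the two polynomials coincide.

Finally, the coefficient vectors with $r<M$ lie in a countable union of hyperplanes. ∎

**Algorithm 2.5** *(Interpolation on a fixed grid)*

*Input:* $q$ and $h_0,\dots,h_{m-1}$.

1. Compute the space $U$ of Lemma 2.3.
2. Find the least $t$ for which (2.2) has a solution $\Lambda\ne0$, and put $S:=\{n\le q:\Lambda(x_n)=0\}$.
3. Solve (1.2) for the coefficients.

*Output:* $S$ and $(c_n)_{n\in S}$.

**Example 2.6** Let $q=5$ and $h=T_1+\sqrt2\,T_3$. Then $K=\mathbb Q(\sqrt5)$, $r=2$, and

$$h_0=1+\sqrt2,\qquad h_1=\tfrac{1+\sqrt5}4+\sqrt2\,\tfrac{1-\sqrt5}4,\qquad h_2=\tfrac{\sqrt5-1}4-\sqrt2\,\tfrac{1+\sqrt5}4.$$

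Up to a factor, the only $K$-linear relation among these numbers is $h_0-2h_1+2h_2=0$. The polynomial $T_0-2T_1+2T_2=4x^2-2x-1$ has the zeros $x_1$ and $x_3$. Thus three samples give $S=\{1,3\}$. □

**Remark 2.7** The first $M$ samples never determine an $M$-sparse polynomial if $D\ge M$, since they can be interpolated on any other support of size $M$.

The bound $2M+1-r$ is sharp for every $1\le r\le M$ with $2M-r\le q$. Take $m=2M-r$ and any $m+1$ degrees. There is a relation $\sum z_n\boldsymbol a_n=\boldsymbol 0$ with all $z_n\in K\setminus\{0\}$. Split the degrees into sets $S_0,S_1,S_2$ of sizes $r-1$, $M-r+1$, $M-r+1$. Let $h$ have the coefficients $z_n$ on $S_1$. On $S_0$, give it coefficients which together with $1$ are linearly independent over $K$. Then $h$ is $M$-sparse, and its coefficients span a space of dimension $r$. The polynomial $h-\sum z_nT_n$ has at most $M$ terms and the same $m$ samples. □

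## 3 Interpolation on grids of prime order

Theorem 2.4 needs $2M$ samples if, for example, all coefficients are rational. We now remove all conditions on the coefficients. In this section $1\le M\le D$ and $m=M+1$. The order $q$ is an odd prime, so that $d=(q-1)/2$ and $K_q\subset\mathbb Q(\mathrm e^{2\pi\mathrm i/q})$.

**Lemma 3.1** *Let $f_0,\dots,f_t$ be linearly independent real polynomials of degree at most $D$, not all vanishing at $1$. Then*

$$\Delta(x):=\det\big(f_l(T_k(x))\big)_{k,l=0}^t$$

*is a nonzero polynomial of degree at most $Dt(t+1)/2$.*

*Proof.* After a change of basis, $f_0(1)=1$, while $f_1,\dots,f_t$ vanish at $1$ and have degrees $e_1<\dots<e_t$. The row $k=0$ is then $(1,0,\dots,0)$. In the remaining determinant, a permutation $\tau$ contributes a term of degree $\sum_{k=1}^tk\,e_{\tau(k)}$. By the rearrangement inequality, the identity is the only permutation that maximizes this degree. ∎

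**Lemma 3.2** *Let $q>2MD+1$ and $S\subseteq\{0,\dots,D\}$ with $1\le|S|\le M$. If $\boldsymbol b\in\mathbb Q^{D+1}$ and $\sum_nb_n\boldsymbol a_n\in V_S$, then $\boldsymbol b$ is supported in $S$.*

*Proof.* With $\boldsymbol y:=\sum_nb_n\boldsymbol a_n$, we have $0=L_{\boldsymbol y}(P_S)=\sum_nb_nP_S(x_n)$. Hence the rational polynomial

$$F(x):=\sum_{n=0}^Db_n\prod_{j\in S}\big(T_n(x)-T_j(x)\big)$$

vanishes at $\cos\frac\pi q$. Its degree is at most $MD<d$, so $F=0$.

Suppose that $\boldsymbol b$ is not supported in $S$. Then Lemma 3.1 applies to the $T_j$ with $j\in S$ together with $\sum_nb_nT_n$. We use $T_n\circ T_k=T_k\circ T_n$, linearity in the last column, and the Vandermonde determinant. They show that $\Delta$ is a constant multiple of

$$F\cdot\prod_{i,j\in S,\ i<j}(T_j-T_i).$$

Thus $\Delta=0$, a contradiction. ∎

**Lemma 3.3** *Real numbers $\gamma_1,\dots,\gamma_\rho$ that are linearly independent over $\mathbb Q$ are linearly dependent over $K_q$ for at most $\rho-1$ odd primes $q$.*

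*Proof.* Let $q_1,\dots,q_s$ be distinct odd primes. Let $\boldsymbol v_i\in K_{q_i}^\rho$ be orthogonal to $\boldsymbol\gamma=(\gamma_l)$ and scaled to have an entry $1$. All $\boldsymbol v_i$ lie in a hyperplane of $\mathbb R^\rho$, so it suffices to show that they are linearly independent.

Otherwise we may assume that $\boldsymbol v_s$ is a linear combination of $\boldsymbol v_1,\dots,\boldsymbol v_{s-1}$ over the real field $K_{q_1}\cdots K_{q_s}$. By the Chinese remainder theorem for cyclotomic Galois groups, every automorphism of $K_{q_s}$ extends to an automorphism of this field that fixes $K_{q_1},\dots,K_{q_{s-1}}$ elementwise. Hence all conjugates of $\boldsymbol v_s$ lie in the span of $\boldsymbol v_1,\dots,\boldsymbol v_{s-1}$, and so they are orthogonal to $\boldsymbol\gamma$. Their sum is a nonzero rational vector orthogonal to $\boldsymbol\gamma$, which is impossible. ∎

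**Theorem 3.4** *Let $h\ne0$ be a real polynomial of degree at most $D$ with at most $M$ terms. For all primes $q>2MD+1$, with at most $M-1$ exceptions, $h$ is the only such polynomial with the samples $h_0,\dots,h_M$, and Algorithm 3.5 computes it in a number of operations polynomial in $q$. For an exceptional prime, the algorithm either returns $h$ or reports failure.*

*Proof.* Let $\gamma_1,\dots,\gamma_\rho$ be a basis of the $\mathbb Q$-span of the coefficients, so that $\rho\le M$. Write $(c_n)=\sum_l\gamma_l\boldsymbol b^{(l)}$ with rational vectors $\boldsymbol b^{(l)}$. The union of their supports is $S$. With $U$ from Lemma 2.3, define

$$\mathcal B:=\Big\{\boldsymbol b\in\mathbb Q^{D+1}:\ \sum_nb_n\boldsymbol a_n\in U\Big\}. \tag{3.1}$$

A basis of $\mathcal B$ is found by solving a rational linear system. Let $S_0$ be the union of the supports of its vectors. Since $U\subseteq V_S$, Lemma 3.2 gives $S_0\subseteq S$. Hence (1.2) has a solution supported in $S_0$ if and only if $S_0=S$, and this solution gives $h$.

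By Lemma 3.3, the $\gamma_l$ are linearly independent over $K_q$ for all but at most $M-1$ primes. Let $q$ be such a prime, and let $\boldsymbol w\in U^\perp$. Then

$$0=\boldsymbol w\cdot\boldsymbol h=\sum_l\gamma_l\,\Big(\boldsymbol w\cdot\sum_nb_n^{(l)}\boldsymbol a_n\Big).$$

Each bracket lies in $K_q$ and therefore vanishes. Thus all $\boldsymbol b^{(l)}$ belong to $\mathcal B$, and $S_0=S$.

Suppose that another admissible polynomial, with support $S'$, has the same samples. Then $U\subseteq V_{S'}$, and Lemma 3.2 gives $S=S_0\subseteq S'$. The vectors $\boldsymbol a_n$ with $n\in S'$ are linearly independent, so the two polynomials coincide. ∎

**Algorithm 3.5** *(Interpolation on a grid of prime order)*

*Input:* $M$, $D$, a prime $q>2MD+1$, and $h_0,\dots,h_M$.

1. Compute the space $U$ of Lemma 2.3.
2. Compute a basis of (3.1) and the union $S_0$ of the supports of its vectors.
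3. Solve (1.2) with support in $S_0$. Report failure if there is no solution.

*Output:* $S_0$ and $(c_n)_{n\in S_0}$.

If $q$ is drawn uniformly from the first $\lceil M/\delta\rceil$ primes above $2MD+1$, then the failure probability is less than $\delta$. The cost is then polynomial in $D$ and $1/\delta$.

**Remark 3.6** If $D\ge2M-1$, any $M-1$ admissible primes are exceptional for some $h$. Choose disjoint supports $S,S'$ of size $M$. For each prime, the condition $\boldsymbol h\in(V_{S'})_{\mathbb R}$ is a single homogeneous linear equation in $(c_n)_{n\in S}$. These $M-1$ equations have a common nonzero solution. On each of the grids, the resulting $h$ shares its first $M+1$ samples with a polynomial supported in $S'$. □

## 4 Fast interpolation on fine grids

The cost of the preceding algorithms is polynomial in $D$. We now reduce it to a polynomial in $M$ and $\log D$. In this section $q$ need not be prime.

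Let $1\le M\le D$ and $0<\delta<1$, and let $h$ have at most $M$ terms and degree at most $D$. Put $\Gamma:=(2D)^{M^2}$. We write $X\lesssim Y$ if $X\le\Gamma^CY$ with an absolute constant $C$. For example, $(4D^2)^M$, $(2M)!$ and $2^{M^2}$ are all $\lesssim1$. The constants $C_0,C_1,\dots$ are absolute. We assume throughout that $q\ge\Gamma^{C_0}$ with $C_0$ sufficiently large. Put

$$u:=2-2\cos\frac\pi q,\qquad\text{so that}\qquad\frac4{q^2}\le u\le\frac{10}{q^2}.$$

Define the formal power series

$$z(\lambda,v):=\sum_{i\ge0}\frac{2\,(-1)^i}{(2i+2)!}\,\lambda(\lambda-1^2)\cdots(\lambda-i^2)\,v^i. \tag{4.1}$$

The hypergeometric representation of $T_n$ gives

$$z_n(v):=z(n^2,v)=\frac{2-2T_n(1-v/2)}{v}\in\mathbb Z[v].$$

Thus $z_n(0)=n^2$ and $z_n(u)=2(1-x_n)/u$. For $n\le D$, (4.1) shows that $|z_n(v)|\le2D^2$ on the complex disc $|v|\le D^{-2}$. We use two elementary facts.

(T) Let a polynomial $\varphi$ be bounded by $X$ on this disc. By Cauchy's estimates, its coefficients of order at most $M$ are $\lesssim X$ in modulus. For $1\le i\le M$, the error at $u$ of its Taylor polynomial of degree $i-1$ is $\lesssim Xu^i$.

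(L) For at most $M$ distinct integer nodes in $[0,D^2]$, the coefficients of the Lagrange basis polynomials and their values on $[0,D^2]$ are $\lesssim1$ in modulus. This holds because the denominators are nonzero integers.

The degrees are found one at a time. Suppose that a proper subset $S'$ of $S$ is known. Put $R:=S\setminus S'$ and $t:=M-|S'|\ge|R|$, and define

$$f_k(v):=\sum_{n\in R}c_n\,z_n(v)^k\prod_{j\in S'}\big(z_n(v)-z_j(v)\big)\qquad(k=0,\dots,t). \tag{4.2}$$

The sum may be extended over all of $S$. At $v=u$, the factor of $c_n$ is a known polynomial of degree at most $M$ in $x_n$. Hence $f_k(u)$ is a computable linear combination of $h_0,\dots,h_M$. Each $x_j$ is obtained in $\mathcal O(\log 2D)$ operations by the doubling formulas for $T_j$. Further, put

$$g_n:=c_n\prod_{j\in S'}(n^2-j^2),\qquad g:=\max_{n\in R}|g_n|,\qquad\nu_l:=\sum_{n\in R}g_n\,n^{2l}\quad(l\ge0).$$

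Since $|c_n|\le|g_n|$ for $n\in R$, we have $|f_k|\lesssim g$ on the disc. By (T),

$$|f_k(u)-\nu_k|\lesssim ug\qquad(k\le t). \tag{4.3}$$

By (L), $g\lesssim\max_{k<t}|\nu_k|$. Hence the computable number $\sigma:=\max_{k<t}|f_k(u)|$ satisfies $\sigma\lesssim g\lesssim\sigma$.

**Lemma 4.1** *In a number of operations polynomial in $\log q$, one can compute an integer $w_t\ne0$ and polynomials $w_0,\dots,w_{t-1}\in\mathbb Z[v]$ of degree less than $t$ with the following properties. All their coefficients, and $w_t$, have modulus at most $\Gamma^{C_1}$. The Taylor polynomial $\varepsilon(v)=\sum_{i<t}\varepsilon_iv^i$ of $\sum_{k=0}^tw_kf_k$ satisfies*

$$|\varepsilon(u)|\lesssim u^tg.$$

*Proof.* Write

$$X^{t-|R|}\prod_{n\in R}\big(X-z_n(v)\big)=X^t+\sum_{k<t}p_k(v)X^k.$$

Then $p_k\in\mathbb Z[v]$, $|p_k|\lesssim1$ on the disc, and $f_t+\sum_{k<t}p_kf_k=0$. Take $w_t=1$, and let $w_k$ be the truncation of $p_k$ modulo $v^t$. By (T), these have integer coefficients of modulus $\lesssim1$, and the linear form

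$$u^{-t}\sigma^{-1}\sum_{k=0}^tw_k(u)\,f_k(u) \tag{4.4}$$

has modulus $\lesssim1$. Apply Lemma 2.1 to this form in $t^2+1$ unknowns, with $w_t$ as the first unknown. Its output satisfies bounds of the same kind. Finally, $|\sum_kw_kf_k|\lesssim g$ on the disc, so (T) gives the estimate for $\varepsilon(u)$. ∎

The computed relation need not be the Prony relation. We shall see that any such relation will do, provided that $u$ avoids a small set.

The polynomial $\varepsilon$ depends only on $h$, $S'$ and the $w_k$. Consider all proper subsets $S'$ of $S$ and all $w_0,\dots,w_t$ with the degree and coefficient bounds of Lemma 4.1. Let $\mathcal Z$ be the set of complex zeros of the resulting nonzero polynomials $\varepsilon$. This set does not depend on $q$, and

$$|\mathcal Z|\le M\,2^M(2\Gamma^{C_1}+1)^{M^2+1}\le\Gamma^{C_2M^2}.$$

Put $\eta:=\delta/(7\,\Gamma^{C_2M^2})$. We call $q$ *good* if $|u-\zeta|\ge\eta u$ for all $\zeta\in\mathcal Z$, and *bad* otherwise.

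**Lemma 4.2** *Only finitely many $q$ are bad. For every integer $Q\ge1/\eta$, at most $\delta Q$ integers in $[Q,2Q)$ are bad. If $q$ is good, then $|\varepsilon_i|\lesssim\eta^{-M}ug$ for all $i<t$.*

*Proof.* If $|u-\zeta|<\eta u$, then $\zeta\ne0$ and

$$\frac{|\zeta|}{1+\eta}<u<\frac{|\zeta|}{1-\eta}.$$

This holds for only finitely many $q$, and it confines $\log u$ to an interval of length at most $3\eta$. On $[Q,2Q)$ we have

$$-\frac{\mathrm d\log u}{\mathrm dq}=\frac\pi{q^2}\cot\frac\pi{2q}\ge\frac1{2Q}.$$

So each $\zeta$ excludes at most $6\eta Q+1\le7\eta Q$ integers. Summing over $\mathcal Z$ gives at most $\delta Q$.

Now let $q$ be good and $\varepsilon\ne0$. For $|v|=u$ and each zero $\zeta$ of $\varepsilon$,

$$|v-\zeta|\le2u+|u-\zeta|\le\frac3\eta\,|u-\zeta|.$$

Hence $|\varepsilon(v)|\le(3/\eta)^M|\varepsilon(u)|$. Cauchy's estimate and Lemma 4.1 give $|\varepsilon_i|\lesssim\eta^{-M}u^{t-i}g\le\eta^{-M}ug$. ∎

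The next lemma produces $2t$ approximate moments from the $t+1$ values $f_k(u)$. For a sufficiently large $C_3$, put

$$Q_0:=\big\lceil\big((2D)^{C_3M^4}/\delta\big)^M\big\rceil. \tag{4.5}$$

In particular, $Q_0\ge\max\{\Gamma^{C_0},1/\eta\}$.

**Lemma 4.3** *If $q\ge Q_0$ is good, then one can compute, in a number of operations polynomial in $\log q$, numbers $\tilde\nu_l$ with $|\tilde\nu_l-\nu_l|\le g/q$ for $0\le l<2t$.*

*Proof.* 1. In $\mathbb Q[\lambda][[v]]$, expand

$$\Big(\sum_{k=0}^tw_k(v)\,z(\lambda,v)^k\Big)\prod_{j\in S'}\frac{z(\lambda,v)-z(j^2,v)}{\lambda-j^2}=\sum_{i\ge0}\psi_i(\lambda)\,v^i. \tag{4.6}$$

The polynomials $\psi_i=\sum_l\psi_{i,l}\lambda^l$ with $i<t$ can be computed exactly. Substituting $\lambda=n^2$, multiplying by $g_n$ and summing over $R$ gives

$$\varepsilon_i=\sum_l\psi_{i,l}\,\nu_l\qquad(i<t). \tag{4.7}$$

2. The coefficient of $v^i$ in $z(\lambda,v)$ has degree $i+1$ in $\lambda$. In each quotient in (4.6), the coefficient of $v^i$ has degree $i$. In both cases the leading coefficient is $2(-1)^i/(2i+2)!$. Hence $\deg\psi_i\le t+i$, and only the term $k=t$ contributes to $\lambda^{t+i}$.

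Since $t+|S'|=M$, the number $\psi_{i,t+i}$ is $w_t$ times the coefficient of $v^i$ in

$$\Big(\sum_{l\ge0}\frac{2\,(-1)^l}{(2l+2)!}\,v^l\Big)^M.$$

All contributions to this coefficient have the sign $(-1)^i$, and one of them has modulus $2/(2i+2)!$. Therefore $|\psi_{i,t+i}|\ge1/(2M)!$ for $i<t$.

3. The coefficient of $v^i$ in (4.1) has $\ell_1$-norm at most $1$ as a polynomial in $\lambda$, because $\prod_{l=1}^i(1+l^2)\le(2i+2)!/2$. The corresponding coefficient of each quotient has $\ell_1$-norm at most $(i+1)D^{2i}\le(2D^2)^i$. Each of these factors is thus majorized by $(1-2D^2v)^{-1}$. Each term of (4.6) contains at most $M$ of them, so $|\psi_{i,l}|\lesssim1$ for $i<t$.

4. Put $\tilde\nu_k:=f_k(u)$ for $k<t$, and define recursively

$$\tilde\nu_{t+i}:=-\frac1{\psi_{i,t+i}}\sum_{l<t+i}\psi_{i,l}\,\tilde\nu_l\qquad(i=0,\dots,t-1). \tag{4.8}$$

Let $E_i:=\max_{l<t+i}|\tilde\nu_l-\nu_l|$. By (4.3), $E_0\lesssim ug$. By (4.7), steps 2 and 3, and Lemma 4.2,

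$$E_{i+1}\lesssim E_i+\eta^{-M}ug.$$

Hence $E_t\le\Gamma^{C_4M}\eta^{-M}ug$. Since $u\le10/q^2$, this is at most $g/q$ for $q\ge Q_0$ if $C_3$ is large enough. ∎

**Lemma 4.4** *From the numbers $\tilde\nu_l$ of Lemma 4.3, one can compute an element of $R$ in a number of operations polynomial in $\log q$.*

*Proof.* For an integer polynomial $\Lambda(\lambda)=\sum_{l\le t}\Lambda_l\lambda^l$, consider the $t$ linear forms

$$\frac q\sigma\sum_{l=0}^t\Lambda_l\,\tilde\nu_{i+l}\qquad(i=0,\dots,t-1). \tag{4.9}$$

For $\lambda^{t-|R|}\prod_{n\in R}(\lambda-n^2)$, both the coefficients and the forms have modulus $\lesssim1$. Lemma 2.1 computes a polynomial $\Lambda$ with $\Lambda_t\ne0$ and bounds of the same kind. It follows that

$$\Big|\sum_{n\in R}g_n\,\Lambda(n^2)\,n^{2i}\Big|\lesssim\frac gq\qquad(i<t).$$

By (L), $|g_n\Lambda(n^2)|\lesssim g/q$ for all $n\in R$.

Compute $R':=\{n\in\{0,\dots,D\}:\Lambda(n^2)=0\}$ by factoring $\Lambda$ over $\mathbb Q$, which takes polynomial time [12]. Then $|R'|\le t$. Since $\Lambda(n^2)$ is an integer, $|g_n|\lesssim g/q$ for all $n\in R\setminus R'$. In particular, $R'$ contains an index $n\in R$ with $|g_n|=g$.

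For $n\in R'$, let $\sum_l\alpha_{n,l}\lambda^l$ be the Lagrange basis polynomial of $n^2$ for the nodes $\{j^2:j\in R'\}$. Put

$$\tilde g_n:=\sum_l\alpha_{n,l}\,\tilde\nu_l. \tag{4.10}$$

Set $g_n:=0$ for $n\notin R$. By (L), $|\tilde g_n-g_n|\lesssim g/q$, so this error is less than $g/2$. Any $n\in R'$ that maximizes $|\tilde g_n|$ thus has $|\tilde g_n|>g/2$, and hence it belongs to $R$. ∎

**Theorem 4.5** *Let $1\le M\le D$ and $0<\delta<1$, and let $Q_0$ be given by (4.5). Let $h$ be a real polynomial of degree at most $D$ with at most $M$ terms. For all but finitely many integers $q\ge Q_0$, Algorithm 4.6 reconstructs $h$ from $h_0,\dots,h_M$ in a number of operations polynomial in $\log q$. For every integer $Q\ge Q_0$, at most $\delta Q$ of the exceptions lie in $[Q,2Q)$.*

*In particular, if $q$ is drawn uniformly from the integers in $[Q_0,2Q_0)$, then with probability at least $1-\delta$ the polynomial $h$ is reconstructed at a cost polynomial in $M$, $\log D$ and $\log\frac1\delta$.*

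*Proof.* Let $q\ge Q_0$ be good, and start with $S'=\emptyset$. As long as $S'\ne S$, we have $t\ge1$ and $\sigma>0$, and Lemmas 4.1–4.4 yield a new element of $S$. Once $S'=S$, either $t=0$ or all values $f_k(u)$ vanish. So the loop of Algorithm 4.6 stops with $S'=S$ after at most $M$ rounds, and (1.2) gives the coefficients. The bad orders are counted in Lemma 4.2. Finally, $\log Q_0=\mathcal O(M^5\log2D+M\log\frac1\delta)$. ∎

**Algorithm 4.6** *(Fast interpolation on a fine grid)*

*Input:* $M$, $D$, $q\ge Q_0$, and $h_0,\dots,h_M$.

1. Put $S':=\emptyset$.
2. Put $t:=M-|S'|$ and compute $f_0(u),\dots,f_t(u)$ from the samples. If $t=0$ or $\sigma=0$, go to step 5.
3. Apply Lemma 2.1 to (4.4), and compute $\tilde\nu_0,\dots,\tilde\nu_{2t-1}$ by (4.6) and (4.8).
4. Apply Lemma 2.1 to (4.9), add to $S'$ an index that maximizes the modulus of (4.10), and return to step 2.
5. Solve the first $|S'|$ equations (1.2) for the coefficients.

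*Output:* $S'$ and $(c_n)_{n\in S'}$.

This algorithm does not rely on infinitely many digits of the data.

**Corollary 4.7** *Let $h$ have exactly $M$ terms, and let $q\ge Q_0$ be good. Suppose that each sample is perturbed by at most $\tau\le q^{-4M}\min_{n\in S}|c_n|$. Then Algorithm 4.6 returns $S$, and the coefficients have errors at most $q^{2M}\tau$.*

*Proof.* The $\ell_1$-norm of the Chebyshev coefficients is submultiplicative. The polynomial that produces $f_k(u)$ from the samples is a product of at most $M$ factors $(2x_j-2x)/u$, each of norm at most $4/u\le q^2$. So $f_k(u)$ is perturbed by at most $q^{2M}\tau\le u^Mg$. This error is absorbed in (4.3) and in the bounds for (4.4), and the rest of the argument is unchanged. The loop ends with $t=0$.

Since $|x_n-x_j|\ge u/2$ for $n\ne j$, each Lagrange basis polynomial for $\{x_n:n\in S\}$ has norm at most $(4/u)^{M-1}\le q^{2M}$. This bounds the errors of the coefficients. ∎

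## 5 Sparse polynomial interpolation in other bases

The method of Section 3 does not need a Prony polynomial. After clearing denominators, the following result covers the Chebyshev bases of second, third and fourth kind, the Legendre basis, and all Jacobi bases with rational parameters greater than $-1$.

**Theorem 5.1** *Let $1\le M\le D$. Let $p_0,\dots,p_D\in\mathbb Z[x]$ satisfy $\deg p_n=n$ and $p_n(1)\ne0$, and let their coefficients have modulus at most $2^\beta$. Let $h\ne0$ be a real linear combination of at most $M$ of them. For all primes $q>DM(M+1)+1$, with at most $M-1$ exceptions, $h$ is the only such combination with the samples $h(\cos\frac{k\pi}q)$, $k=0,\dots,M$. For these primes it can be computed in a number of operations polynomial in $q$ and $\beta$.*

*Proof.* Redefine $\boldsymbol a_n:=\big(p_n(\cos\frac{k\pi}q)\big)_{k=0}^M$, and define $V_S$ accordingly. Let $1\le|S|\le M$, and let $f$ be a rational polynomial of degree at most $D$ outside the span of $\{p_j:j\in S\}$. Such an $f$ exists because $M\le D$.

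Lemma 3.1, applied to $f$ and these $p_j$, gives a nonzero rational polynomial of degree at most $DM(M+1)/2<d$. It cannot vanish at $\cos\frac\pi q$. Hence the sample vector of $f$ and the $\boldsymbol a_j$ with $j\in S$ are linearly independent. This proves Lemma 3.2 for the new basis, and it shows that the $\boldsymbol a_j$ with $j\in S$ are linearly independent.

The entries of $2^D\boldsymbol a_n$ lie in $\mathbb Z[\theta]$. By step 1 of the proof of Lemma 2.3, multiplication by any of them has norm at most

$$J:=(D+1)\,2^{\beta+D}\,(2\cdot4^{dq})^D.$$

By Cramer's rule, $V_S^\perp$ is spanned over $K$ by vectors whose nonzero entries are, up to sign, minors of order $|S|$ of the matrix $(2^D\boldsymbol a_n)_{n\in S}$. Multiplying these vectors by $\theta^j$ for $j<d$ gives an integral spanning set over $\mathbb Q$ with norms at most $H:=(M+1)!\,J^M4^{dq}$. Since $\log H$ is polynomial in $q$ and $\beta$, step 2 of the proof of Lemma 2.3 applies with this $H$.

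Lemma 3.3 does not involve the basis. The proof of Theorem 3.4 now carries over word for word. ∎
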